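\documentclass[12pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsthm,amsmath}

\newcommand\bR{{\mathbb R}}
\newcommand\bC{{\mathbb C}}
\newcommand\e{{\mathbb E}}
\newcommand\p{{\mathbb P}}
\newcommand\y{{\mathbf y}}
\newcommand\bY{{\mathbf Y}}
\newcommand\X{{\mathbf x}}
\newcommand\one{{\mathbf 1}}
\newcommand\cG{{\mathcal G}}
\newcommand\cU{{\mathcal U}}
\newcommand\cW{{\mathcal W}}
\newcommand\uG{\underline{G}}
\newcommand\Sine{{\mathrm{Sine}_1}}
\newcommand\wh{\widehat}
\newcommand\wt{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

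\begin{document}

\begin{center}
\Large Bulk universality without concentration of quadratic forms, with applications
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We prove that the bulk eigenvalue statistics of a large sample covariance matrix, averaged over the energy, are those of the Gaussian orthogonal ensemble under two assumptions. One-dimensional projections of an observation have bounded fourth moments and non-degenerate second moments, and the sample does not split into two almost orthogonal groups. Quadratic forms of an observation need not concentrate, and the Marchenko--Pastur law may fail. We apply the result to time series with persistent volatility and to a high-dimensional long-run variance estimator.
\end{abstract}

\section{Introduction}
Consider the sample covariance matrix of $n$ independent copies of a random vector $\y\in\bR^p$, where $p$ and $n$ are comparable. When the coordinates of $\y$ are dependent, its spectrum is usually studied through the concentration of quadratic forms $\y^\top A\y$. Concentration implies the Marchenko--Pastur law (Bai and Zhou \cite{BZ}) and is, in a suitable sense, necessary for it (Yaskov \cite{Y2}). For weakly dependent sequences it follows from the variance inequalities of Yaskov \cite{Y1}, which involve only moments of order at most four.

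On the scale of individual spacings, the eigenvalues are expected to behave like those of a Gaussian ensemble. For matrices with independent entries this was proved by Erd\H{o}s et al.\ \cite{ESYY}, Tao and Vu \cite{TV}, and Pillai and Yin \cite{PY}. For dependent coordinates, local laws were recently obtained by Fan et al.\ \cite{F} and Ma and Misiakiewicz \cite{MM}, and Tracy--Widom limits by Chen and Lyu \cite{CL} and Ma, Yu, and Zhou \cite{MYZ}. These four papers assume that quadratic forms concentrate at a polynomial rate with overwhelming probability.

Here we show that bulk universality does not require concentration. Under a fourth-moment bound for linear forms, it is enough to rule out an approximate splitting of the matrix into two blocks. Thus the local statistics are universal on a class of distributions for which the limiting spectral distribution is not.

The proof uses neither a local law nor Dyson Brownian motion. In place of a variance inequality we prove that $\y$ obeys a Gaussian integration by parts formula up to an error lying in a set of subexponential size. We then show that bulk eigenvectors are almost orthogonal to any such set. The first step is related to the gradient complexity of Eldan \cite{E} and uses a Gaussian shift argument as in Lata{\l}a \cite{L}. The two steps together play the role that the theorem of Backhausz and Szegedy \cite{BS} plays for regular graphs. Gaussian overlaps, rotation invariance, and Schur complements have been used to obtain bulk universality for sparse graphs (see He, Huang, and Wang \cite{HHW} and \cite{ER}, and the characterization of Bourgade and Huang \cite{BH}). We identify the limit by a group argument. It builds on the Cauchy law of Aizenman and Warzel \cite{AW} and on the link between Cauchy matrices and the sine process in Borodin and Olshanski \cite{BO}.

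Section 2 states the results, Section 3 gives two applications to time series, and the proofs are collected in Section 4.

\section{Main results}
Let $p=p(n)$ satisfy $p/n\to c\in(0,\infty)$. For each $n$, let $\y$ be a random vector in $\bR^p$ and let $\y',\y_1,\ldots,\y_n$ be its independent copies. Put $\bY=(\y_1,\ldots,\y_n)$ and $S=n^{-1}\bY\bY^\top$. Denote by $\lambda_1\le\ldots\le\lambda_p$ the eigenvalues of $S$. We make two assumptions.
\begin{itemize}
\item[$(A)$] There is $K$ such that $\e(a^\top\y)^2\ge 1/K$ and $\e(a^\top\y)^4\le K$ for all $n$ and all unit $a\in\bR^p$.
\item[$(B)$] For any Borel sets $D_n\subset\bR^p$,
\[p^{-1}\e(\y^\top\y')^2\one(\y\in D_n,\ \y'\notin D_n)\to0\quad\text{implies}\quad\p(\y\in D_n,\ \y'\notin D_n)\to0.\]
\end{itemize}
Under $(A)$, the mean empirical spectral distributions of $S$ are tight. Hence they always converge along subsequences.

Recall that the circular orthogonal ensemble ${\rm COE}(L)$ is the unique law on symmetric unitary $L\times L$ matrices that is invariant under $U\mapsto VUV^\top$ for all unitary $V$. If $e^{i\theta_k}$, $\theta_k\in(-\pi,\pi]$, are its eigenvalues, then $\sum_k\delta_{L\theta_k/(2\pi)}$ converges in law, as $L\to\infty$, to the point process $\Sine$. This process is also the bulk limit of the Gaussian orthogonal ensemble. It is simple, symmetric, and stationary with unit intensity. It is ergodic, since its Pfaffian kernel vanishes at infinity (e.g., see Mehta \cite{M}). Point configurations carry the vague topology.

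\begin{theorem}\label{main}
Let $(A)$ and $(B)$ hold, and let the mean empirical spectral distribution of $S$ converge weakly to a distribution function $F$. Then $F(0)<1$ and $F$ is absolutely continuous on $(0,\infty)$. Moreover, for all $F(0)\le t_1<t_2\le1$ and every bounded continuous function $\Psi$ on point configurations,
\[\frac1{t_2-t_1}\int_{t_1}^{t_2}\Psi\Big(\sum_{\alpha=1}^p\delta_{p(F(\lambda_\alpha)-t)}\Big)\,dt\to\e\Psi(\Sine)\quad\text{in probability.}\]
\end{theorem}

\begin{corollary}\label{gaps}
Under the same conditions, let $F(0)<t_1<t_2<1$. Then the empirical distribution of the spacings $p(F(\lambda_{\alpha+1})-F(\lambda_\alpha))$ over $\alpha$ with $t_1\le F(\lambda_\alpha)\le t_2$ converges weakly, in probability, to the spacing distribution of $\Sine$ (the Gaudin--Mehta law).
\end{corollary}

For a function $\chi$ on $\bR^p$, write $\Sigma[\chi]=\e\chi(\y)\y\y^\top$, and let $\Sigma=\Sigma[1]$. The first quantity in $(B)$ equals $p^{-1}\tr(\Sigma[\one_{D_n}]\Sigma[\one_{D_n^c}])$. The following examples explain $(B)$. In the first two we assume $(A)$.

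\smallskip
\noindent{\bf Example 1.} Suppose that $\sup_{n}\sup_{\|a\|=1}\p(|a^\top\y|\le\delta)\to0$ as $\delta\to0$. Then the least eigenvalue of $\Sigma[\one_D]$ is bounded below in terms of $\p(\y\in D)$, and $(B)$ holds. So Theorem \ref{main} applies under conditions on one-dimensional marginals alone. This covers multivariate Student laws with more than four degrees of freedom, and arbitrary mixtures of centred Gaussian laws whose covariance matrices and their inverses are uniformly bounded. In general, quadratic forms of such vectors do not concentrate.

\noindent{\bf Example 2.} Suppose that $p^{-1}\e|\y^\top A\y-\tr(\Sigma A)|\to0$ whenever $\|A\|=O(1)$. Using this twice, we get
\[p^{-1}\tr(\Sigma[\one_D]\Sigma[\one_{D^c}])=\p(\y\in D)\p(\y\notin D)\,p^{-1}\tr(\Sigma^2)+o(1),\]
and $(B)$ holds. No rate of concentration is needed. For instance, the coordinates of $\y$ may be any 4-wise independent symmetric signs.

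\noindent{\bf Example 3.} Let $\y$ equal $(\gamma,0)$ or $(0,\gamma)$ with equal probabilities, where $\gamma$ is standard normal in $\bR^{p/2}$. Then $(A)$ holds and $(B)$ fails. The matrix $S$ consists of two Wishart blocks that are independent given their sample sizes. Eigenvalues of different blocks do not repel, so $(B)$ can not be dropped.

\begin{remark}
Theorem \ref{main} involves an average over the position in the spectrum and gives no rate. We do not know whether $(A)$ and $(B)$ imply convergence at a fixed energy.
\end{remark}

If $\y$ is centred Gaussian, then $\e\y e^{i\y^\top u}=iTu$ with $T=\Sigma\,\e e^{i\y^\top u}$. Our main tool is a version of this identity for arbitrary $\y$. Here $\|\cdot\|$ is the Euclidean or the spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

\begin{theorem}\label{ibp}
Let $\e(a^\top\y)^4\le K$ for all unit $a$, and let $M,R,\varepsilon,\delta>0$. There is $m$ such that the following holds for all large $p$ and every Borel $\chi:\bR^p\to[0,1]$ vanishing on $\{\|y\|^2>Mp\}$. There are complex symmetric matrices $T_1,\ldots,T_m$ of norm at most $\sqrt K$ and a set $\cW\subset\bC^p$ of at most $e^{\delta p}$ vectors of norm at most $K^{1/4}+R\sqrt K$ such that, for every $u\in\bR^p$ with $\|u\|\le R$, some $l\le m$ and $f\in\cW$ satisfy
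\[\big\|\e\chi(\y)e^{i\y^\top u}\y\y^\top-T_l\big\|_F\le\varepsilon\sqrt p\quad\text{and}\quad\big\|\e\chi(\y)e^{i\y^\top u}\y-iT_lu-f\big\|\le\varepsilon.\]
\end{theorem}

\section{Applications}
We first recall the setting of \cite{Y1}. Let $\{X_k\}_{k=1}^\infty$ be centred with $\e X_k^2\le1$, and let $\Phi_0=\sup_k\e X_k^4$. Let $\varphi_k$ be non-increasing and such that, for $i<j<k<l$,
\begin{gather*}
|\cov(X_i,X_j)|\le\varphi_{j-i},\qquad|\cov(X_i,X_jX_kX_l)|\le\varphi_{j-i},\\
|\cov(X_iX_j,X_kX_l)|\le\varphi_{k-j},\qquad|\cov(X_iX_jX_k,X_l)|\le\varphi_{l-k}.
\end{gather*}
Let also $\phi_k\ge0$ satisfy $\cov(X_i^2,X_j^2)\le\phi_{j-i}$. Put $\Phi_1=\sum_kk\varphi_k$ and $\Phi_2=\sum_k\phi_k$. Theorems 2.1 and 2.2 in \cite{Y1} state that, for $\X=(X_1,\ldots,X_N)$ and a universal $C$,
\begin{equation}\label{Y}
\e(a^\top\X)^4\le C(\Phi_0+\Phi_1)\|a\|^4,\qquad\var(\X^\top A\X)\le C(\Phi_0+\Phi_1+\Phi_2)\|A\|_F^2,
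\end{equation}
and that $\Phi_2$ can be omitted when $A$ has zero diagonal.

The Marchenko--Pastur law is derived in \cite{Y1} when $\Phi_0,\Phi_1,\Phi_2<\infty$. Our first application gives the local statistics in that model. It also allows $\Phi_2=\infty$, that is, arbitrarily persistent volatility.

\begin{theorem}\label{ts}
Let $\{X_k\}_{k=1}^\infty$ be orthonormal with $\Phi_0,\Phi_1<\infty$. Let each coordinate of $\y$ be an $L_2$-convergent series $\sum_ka_kX_k$, and let $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ be bounded. If either
\begin{itemize}
\item[$(1)$] $\Phi_2<\infty$, or
\item[$(2)$] $\sup_k\p(|X_k|\le\delta)\to0$ as $\delta\to0$,
\end{itemize}
then $(A)$ and $(B)$ hold. Hence Theorem \ref{main} and Corollary \ref{gaps} apply along every subsequence on which the mean spectral distribution converges.
\end{theorem}

In particular, $\{X_k\}$ may be any stationary martingale difference sequence, ergodic or not, with $\e X_1^2=1$, $\e X_1^4<\infty$, and $\p(X_1=0)=0$. The Marchenko--Pastur law can fail here. Take $\y=\sigma(\gamma_1,\ldots,\gamma_p)$ with independent standard normal $\gamma_k$ and an independent bounded $\sigma>0$, $\e\sigma^2=1$. Then the second moment of $F$ is $1+c\,\e\sigma^4$ instead of $1+c$.

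The second application is to long-run variances. Let $\{X_t\}$ be weakly stationary with long-run variance $\sigma^2=\sum_{j\in\mathbb Z}\cov(X_t,X_{t+j})>0$. We observe $n$ independent copies of the series for $t\le pm$ and cut the time into $p$ batches of length $m$. Let $Z_k\in\bR^n$ be the vector of sums over the $k$th batch, divided by $\sqrt m$. The batch means estimator of the long-run covariance matrix $\sigma^2I_n$ is $\wh V=p^{-1}\sum_{k=1}^pZ_kZ_k^\top$.

\begin{theorem}\label{lrv}
Let $\Phi_0,\Phi_1,\Phi_2<\infty$, $p/n\to c$, and $m\to\infty$ at any rate. Then the conclusions of Theorem \ref{main} and Corollary \ref{gaps} hold for the non-zero eigenvalues of $(p/n)\wh V$, where $F$ is the Marchenko--Pastur law with ratio $c$ and scale $\sigma^2$.
\end{theorem}

\section{Proofs}
Constants $C$ do not depend on $n$, and $\preceq$ is the usual order on Hermitian matrices. The fourth-moment bound in $(A)$ gives
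\begin{equation}\label{mom}
\begin{gathered}
\|\Sigma[\chi]\|\le C(\e|\chi(\y)|^2)^{1/2},\qquad\e(\y^\top A\y)^2\le K(\tr A)^2\quad\text{for real }A\succeq0,\\
\e(\y^\top\y')^4\le K^2p^2,\qquad\e\tr(S^2)\le Cp.
\end{gathered}
\end{equation}

\noindent{\bf Proof of Theorem \ref{ibp}.} Put $V=2R^2/\delta$ and $\varepsilon_1=\min\{\varepsilon,\varepsilon/(8\sqrt V)\}$. The quantity $p^{-1}\|\Sigma[\psi]\|_F^2$ is the quadratic form, evaluated at $\psi$, of the integral operator with kernel $(y^\top y')^2/p$ on $L_2$ of the law of $\y$. By \eqref{mom}, this operator has at most $K^2/\theta^2$ eigenvalues above $\theta$, for every $\theta>0$. Therefore, $\{\Sigma[\psi]:|\psi|\le1\}$ contains an $\varepsilon_1\sqrt p$-net $T_1,\ldots,T_m$ for $\|\cdot\|_F$, with $m$ depending only on $K$ and $\varepsilon_1$.

Set $T(u)=\e\chi(\y)e^{i\y^\top u}\y\y^\top$, $W(u)=\e\chi(\y)e^{i\y^\top u}\y$, and
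\[\wt W(u)=\e\chi(\y)e^{V\|\y\|^2/(2p)}e^{i\y^\top u}\y.\]
Let $\gamma\sim\mathcal N(0,(V/p)I)$ and $Z(y)=e^{iy^\top\gamma+V\|y\|^2/(2p)}-1-iy^\top\gamma$. A direct calculation gives $\e Z(y)\overline{Z(y')}=e^\theta-1-\theta$ with $\theta=Vy^\top y'/p$. On the support of $\chi$ we have $|\theta|\le VM$. Since $\wt W(u+\gamma)-W(u)-iT(u)\gamma$ is the average of $\chi(\y)e^{i\y^\top u}Z(\y)\y$ over $\y$,
\[\e\|\wt W(u+\gamma)-W(u)-iT(u)\gamma\|^2\le e^{VM}V^2p^{-2}\,\e|\y^\top\y'|^3=O(p^{-1/2}).\]
Assign to each $u$ an index $l$ with $\|T(u)-T_l\|_F\le\varepsilon_1\sqrt p$. Then $\e\|(T(u)-T_l)\gamma\|^2\le\varepsilon^2/64$. Hence, for large $p$, the vector $u+\gamma$ lies with probability at least $1/2$ in the set
\[\mathcal A(u)=\{x\in\bR^p:\|\wt W(x)-iT_lx-f(u)\|<\varepsilon/2\},\qquad f(u)=W(u)-iT_lu.\]
The density of $u+\gamma$ with respect to the law of $\gamma$ has second moment $e^{p\|u\|^2/V}$. By the Cauchy--Schwarz inequality, $\p(\gamma\in\mathcal A(u))\ge e^{-\delta p/2}/4$ for $\|u\|\le R$. For a fixed $l$, $\varepsilon$-separated vectors $f(u)$ give disjoint sets $\mathcal A(u)$. So a maximal $\varepsilon$-separated family has at most $4e^{\delta p/2}$ elements. Take for $\cW$ the union of these $m$ families. Q.e.d.

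\medskip
The proof of Theorem \ref{main} needs six lemmas. Lemmas \ref{res}--\ref{que} concern macroscopic quantities and contain the only use of $(B)$. Lemmas \ref{del} and \ref{good} show that the overlaps of a new observation with eigenvectors are conditionally Gaussian. Lemma \ref{marks} transfers this to the resolvent on the real axis.

\smallskip
\noindent{\it Resolvent identities.} For $z$ in the upper half-plane $\bC_+$, put $\eta=\im z$, $G=(S-z)^{-1}$, $\Gamma=\e G$, and $s_n=n^{-1}\tr\Gamma$. Define
\begin{gather*}
h(y)=\frac{y^\top\Gamma y}{n},\qquad v=\im h,\qquad b=\frac1{1+h},\qquad w=|b|^2v=\im\frac h{1+h},\\
g=\frac{\y^\top\Gamma\y'}{\sqrt n},\qquad\zeta=\frac{\y^\top\y'}{\sqrt n}.
\end{gather*}
We write $h,h'$ for $h(\y),h(\y')$, and similarly for other functions. The symbol $\e'$ means averaging over $\y'$ only. Let $G_j$ be the resolvent with the $j$th column deleted and $b_j=(1+\y_j^\top G_j\y_j/n)^{-1}$. Then
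\[G=G_j-n^{-1}b_jG_j\y_j\y_j^\top G_j,\qquad\y_j^\top G=b_j\y_j^\top G_j,\qquad|b_j|,|b|\le|z|/\eta.\]
In $O_z(\cdot)$ the constant is at most $C(1+|z|+1/\eta)^C$. Matrix errors are measured in the spectral norm. The first equation in \eqref{eqs} below extends the one known for finite Gaussian mixtures (e.g., see \cite{BC}).

\begin{lemma}\label{res}
For unit vectors $a,a'$,
\begin{equation}\label{es}
\var(a^\top Ga')=O_z(n^{-1}),\qquad\e|b_j-b(\y_j)|^2=O_z(n^{-1}).
\end{equation}
Let $A$ be real symmetric with $\|A\|\le1$, let $Q=\eta\,\e GAG^*$, and define $r(y)\in[-1,1]$ by $y^\top Qy/n=r(y)v(y)$. Then
\begin{equation}\label{eqs}
\Gamma=(\Sigma[b]-z)^{-1}+O_z(n^{-1/4}),\qquad Q=\Gamma(\eta A+\Sigma[wr])\Gamma^*+O_z(n^{-1/4}).
\end{equation}
Let $\chi$ take values in $[-1,1]$, $\Delta=\diag(\chi(\y_j))$, $A_\chi=\Sigma[\chi|b|^2]$, and $\uG=(n^{-1}\bY^\top\bY-z)^{-1}$. Then
\begin{equation}\label{gram}
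|z|^2n^{-1}\e\tr(\Delta\uG\Delta\uG^*)=\e\chi^2|b|^2+n^{-1}\e\tr(A_\chi GA_\chi G^*)+O_z(n^{-1/4}).
\end{equation}
Deleting a column changes $\Gamma$ and $Q$ by $O_z(n^{-1})$.
\end{lemma}

\noindent{\bf Proof.} Put $x_j=\eta|b_j|^2\y_j^\top G_jAG_j^*\y_j/n$. Then $|x_j|\le|\im b_j|\le|z|/\eta$. Both $a^\top(G-G_j)a'$ and $a^\top(GAG^*-G_jAG_j^*)a'$ are sums of at most three terms $O_z(n^{-1})(f^\top\y_j)(\y_j^\top f')$, where $f,f'$ have norm at most one and do not depend on $\y_j$. By $(A)$, their $L_2$-norms are $O_z(n^{-1})$. This gives the last claim. By the Efron--Stein inequality, $a^\top Ga'$ and $a^\top GAG^*a'$ have variances $O_z(n^{-1})$, and the same holds for $G_j$. Conditioning on $\y_j$, we get the second part of \eqref{es} and $\e|x_j-(wr)(\y_j)|=O_z(n^{-1/2})$. The last difference is $O_z(1)$, so its $L_2$-norm is $O_z(n^{-1/4})$. Now
\begin{align*}
I+z\Gamma&=\e\, b_1\y_1\y_1^\top G_1=\Sigma[b]\Gamma+O_z(n^{-1/4}),\\
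\eta A\Gamma^*+zQ&=\eta\,\e\, b_1\y_1\y_1^\top G_1AG_1^*-\e\, x_1\y_1\y_1^\top G_1^*=\Sigma[b]Q-\Sigma[wr]\Gamma^*+O_z(n^{-1/4}).
\end{align*}
Since $\im\Sigma[b]\preceq0$, we have $\|(\Sigma[b]-z)^{-1}\|\le1/\eta$, and \eqref{eqs} follows.

Finally, $z\uG=n^{-1}\bY^\top G\bY-I$ has diagonal entries $-b_j$. Its other entries are $b_jb_k^{(j)}\y_j^\top G_{jk}\y_k/n$, where two columns are deleted in $G_{jk}$ and $b_k^{(j)}=(1+\y_k^\top G_{jk}\y_k/n)^{-1}$. The $L_2$-norm of $|\y_j^\top G_{jk}\y_k|^2/n$ is $O_z(1)$. So we may replace $b_j,b_k^{(j)}$ by $b(\y_j),b(\y_k)$ and average over $\y_j,\y_k$. This gives \eqref{gram}. Q.e.d.

\smallskip
Let $z$ be bounded with $\eta\ge1/\log n$. By the first equation in \eqref{eqs}, $\|(\im\Gamma)^{-1}\|=O_z(1)$. The second equation with $A=I$ then yields
\begin{equation}\label{ward}
\Gamma(\eta I+\Sigma[w])\Gamma^*\preceq(1+o(1))\im\Gamma,\qquad\e'|g|^2w'\le(1+o(1))v.
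\end{equation}
We draw two conclusions, in the spirit of the Perron--Frobenius bound in \cite{AEK}. First, $2|bb'|\le w'/v+w/v'$ when $\y,\y'\ne0$. Hence
\begin{equation}\label{H1}
\e|g^2bb'|\le1+o(1).
\end{equation}
Second, by the Cauchy--Schwarz inequality, $|h|^2\le(1+o(1))v\,\y^\top(\eta I+\Sigma[w])^{-1}\y/n$. So $\e|hb|^2\le p/n+o(1)$. In addition,
\begin{equation}\label{trace}
p/n+zs_n=\e(1-b_1)=\e hb+o(1).
\end{equation}
Thus the limit $s(z)=c\int(\lambda-z)^{-1}dF(\lambda)$ of $s_n(z)$ satisfies $|c+zs(z)|\le\sqrt c$. It follows that $F$ is absolutely continuous on $(0,\infty)$. Also $F(0)<1$, since $\e\tr S\ge p/K$ and $\e\tr(S^2)\le Cp$.

\smallskip
\noindent{\it Regular points.} It suffices to prove the convergence in Theorem \ref{main} along a subsequence of any given subsequence. As functions of $z$, $h,h'$, and $g$ are holomorphic with locally bounded second moments. By Montel's theorem, we may assume that $(h,h',g,\zeta)$ converges in law, locally uniformly in $z$, to some $(h_\infty,h'_\infty,g_\infty,\zeta_\infty)$. For $T>0$,
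\[\e|iTg(iT)+\zeta|^2\le Cn^{-1}\|I+iT\Gamma(iT)\|_F^2\le C/T^2.\]
So $\zeta_\infty=0$ a.s. on the event $\{g_\infty\equiv0\}$.

We use the following classical facts (e.g., see Chapter II in Garnett \cite{G}). If a holomorphic function is not identically zero and either has a non-negative imaginary part or lies in $H^1$, then it has finite non-zero non-tangential limits almost everywhere. The first case applies to $1+h_\infty$. By \eqref{H1}, the function $g_\infty^2/((1+h_\infty)(1+h'_\infty))$ has mean modulus at most one at each point. After a conformal map to the disc, it lies in $H^1$ a.s., since its integral means increase with the radius. By Fubini's theorem, almost every $E_0>0$ with $F'(E_0)>0$ is {\it regular} in the following sense:
\begin{itemize}
\item[$(a)$] $E_0$ is a Lebesgue point of $F'$, and $s$ has a non-tangential limit at $E_0$ with imaginary part $\tau=\pi cF'(E_0)>0$;
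\item[$(b)$] almost surely, $h_\infty,h_\infty',g_\infty$ have finite non-tangential limits at $E_0$, $h_\infty(E_0)\ne-1$, and $g_\infty(E_0)\ne0$ on $\{\zeta_\infty\ne0\}$.
\end{itemize}

Take a Skorokhod representation of the above convergence. Choose $\eta_n^*\to0$, $\eta_n^*\ge1/\log n$, so slowly that $h,h',g,s_n$ converge in probability uniformly on $\{|z|\le1/\eta_n^*,\ \im z\ge\eta_n^*\}$. Fix a regular $E_0$; constants may now depend on it. Call a sequence $z_n$ {\it slow} if it tends to $E_0$ non-tangentially and $\im z_n\ge\eta_n^*$ for large $n$. Along a slow sequence, $s_n\to s(E_0)$, and $(h,h',g,\zeta)$ converges in law to the boundary values in $(b)$. The values of $h$ along two slow sequences differ by $o(1)$ in probability.

\begin{lemma}\label{reg}
There is $\kappa\in(0,1)$ such that, along every slow sequence and for large $n$,
\begin{equation}\label{kappa}
\im\Gamma\succeq\kappa I,\qquad\|\Gamma\|\le1/\kappa,\qquad\sup|b|\le1/\kappa^2.
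\end{equation}
Along two slow sequences, the values of $b$ differ by $o(1)$ in $L_2$ and those of $\Gamma$ by $o(1)$ in norm. If $A=A_n$ are bounded real symmetric matrices and $n^{-1}\tr(A\im\Gamma)\to0$ along a slow sequence, then $\|\eta\,\e GAG^*\|\to0$.
\end{lemma}

\noindent{\bf Proof.} Let $v_\infty=\im h_\infty(E_0)$. By \eqref{ward}, $\e(1-v/\varepsilon)_+|g|^2w'\le\varepsilon+o(1)$. Let $n\to\infty$ and then $\varepsilon\to0$. By Fatou's lemma and $(b)$, $\zeta_\infty=0$ a.s. on $\{v_\infty=0,\ v'_\infty>0\}$. Apply $(B)$ to $D_n=\{v\le\varepsilon_n\}$, where $\varepsilon_n\to0$ slowly. As $\zeta^2$ is uniformly integrable, we get $\p(v_\infty=0)\in\{0,1\}$. Since $\e v\ge K^{-1}\im s_n$ and $\e v^2\le K(\im s_n)^2$, this probability is zero.

Hence $w$ converges in law to a positive variable. For unit $a$ and $t>0$,
\[a^\top\Sigma[w]a\ge t\big(K^{-1}-\sqrt{K\p(w<t)}\big).\]
So $\Sigma[w]\succeq I/C$, with the same $C$ for all slow sequences. By \eqref{ward}, $\Gamma\Gamma^*\preceq C\im\Gamma$. This gives $\|\Gamma\|\le C$ and $|h|^2\le Cv\|\y\|^2/n$. If $|1+h|\le1/2$, then $|h|\ge1/2$. Since $|1+h|\ge v$, we obtain $|b|\le C(1+\|\y\|^2/n)$, and $\|\Sigma[b]\|\le C$ by \eqref{mom}. Now \eqref{eqs} gives $\Gamma\Gamma^*\succeq I/C$, which proves the first two bounds in \eqref{kappa}. They imply $\im h\ge\kappa^2|h|$, and the third bound follows. The claim on two sequences follows from \eqref{kappa}, \eqref{mom}, and \eqref{eqs}.

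For the last claim, let $\|A\|\le1$. By \eqref{eqs} for $A$ and for $I$,
\[rv=\e'|g|^2w'r'+o(1)\|\y\|^2/n,\qquad v=\e'|g|^2w'+o(1)\|\y\|^2/n.\]
Multiply these by $wr$ and $wr^2$, respectively, take expectations, and subtract. By symmetry, $\e|g|^2ww'(r-r')^2\to0$. By $(b)$ and $v_\infty>0$, $\zeta(r-r')\to0$ in probability, and so $\e\zeta^2|r-r'|\to0$. Assumption $(B)$ implies that, for each $\varepsilon>0$, there is $C_\varepsilon$ such that, for large $n$ and all $D$,
\[\p(\y\in D,\y'\notin D)\le\varepsilon+C_\varepsilon\e\zeta^2\one(\y\in D,\y'\notin D).\]
Integrating over $D=\{r>t\}$, $|t|\le1$, we get $\e|r-r'|\to0$. Then \eqref{eqs} and \eqref{mom} give $Q=(\e r)\im\Gamma+o(1)$. Since $\tr Q=\tr(A\im\Gamma)=o(n)$, we have $\e r\to0$. Q.e.d.

\smallskip
\noindent{\it Eigenvectors.} Put $\eta_n=\sqrt{\eta_n^*}$ and $z_0=E_0+i\eta_n$. Unless stated otherwise, $\Gamma,h,v,b,w,b_j$ are now evaluated at $z_0$. Let $u_\alpha$ be orthonormal eigenvectors of $S$, and let
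\[\mu_\alpha=n^{-1}\im(\lambda_\alpha-z_0)^{-1}\le1/(n\eta_n).\]
The {\it mass} of a random set of indices is the expected sum of $\mu_\alpha$ over it. By \eqref{es}, $\sum_\alpha\mu_\alpha\to\tau$ in $L_2$. So events of vanishing probability contribute vanishing mass. For $R\ge1$,
\begin{equation}\label{tail}
\e\sum_\alpha\mu_\alpha\one(|\lambda_\alpha-E_0|>R\eta_n)\le\frac2R\im s_n(E_0+iR\eta_n)\to\frac{2\tau}R.
\end{equation}
Call $\alpha$ and $\beta$ {\it neighbours} if $|\lambda_\alpha-\lambda_\beta|\le n^{-1/2}$. This includes $\alpha=\beta$.

\begin{lemma}\label{que}
Let $A=A_n$ be bounded real symmetric matrices, let $\chi=\chi_n$ take values in $[0,1]$, and let $\varepsilon>0$. For $\alpha$ outside a set of vanishing mass and all its neighbours $\beta$,
\begin{gather*}
\Big|u_\alpha^\top Au_\beta-\delta_{\alpha\beta}\frac{\tr(A\im\Gamma)}{n\tau}\Big|\le\varepsilon,\\
\Big|\frac1n\sum_{j=1}^n\chi(\y_j)(\y_j^\top u_\alpha)(\y_j^\top u_\beta)-\delta_{\alpha\beta}\frac{\e\chi w}\tau\Big|\le\varepsilon.
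\end{gather*}
\end{lemma}

\noindent{\bf Proof.} Subtract $\tr(A\im\Gamma)I/(n\tau)$ from $A$. Let $x_\alpha=(\lambda_\alpha-E_0)/\eta_n$ and
\[\Theta_n=\frac1{n\eta_n}\e\sum_{\alpha,\beta}(u_\alpha^\top Au_\beta)^2\delta_{(x_\alpha,x_\beta)}.\]
Both marginals of $\Theta_n$ are at most $C$ times the measure $(n\eta_n)^{-1}\e\sum_\alpha\delta_{x_\alpha}$. The Stieltjes transform of the latter at $z'\in\bC_+$ is $s_n(E_0+\eta_nz')\to s(E_0)$. So any vague limit point $\Theta$ of $\Theta_n$ has marginals with bounded densities. Apply Lemma \ref{reg} to the slow sequence $E_0+\eta_nz'$. We get $\eta_nn^{-1}\e\tr(AGAG^*)\to0$. By \eqref{tail} and the Cauchy--Schwarz inequality, we may pass to the limit:
\[\int\frac{\Theta(dx,dx')}{(x-z')(x'-\overline{z'})}=0,\qquad z'\in\bC_+.\]
Take $z'=t+i\theta$, multiply by $\theta$, and integrate over $|t|\le R$. For $\theta\le1$, the new integrand is at most $C_R((1+x^2)^{-1}+(1+x'^2)^{-1})$ in modulus. As $\theta\to0$, it tends to $\pi\one(x=x',|x|<R)$ $\Theta$-almost everywhere. Thus $\Theta$ does not charge the diagonal, and
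\[\Theta_n\{|x|\le R,\ |x-x'|\le n^{-1/2}/\eta_n\}\to0.\]
Together with \eqref{tail}, this gives the first bound.

For the second, repeat the argument with $n^{-1}\bY^\top\bY$ in place of $S$ and $\diag(\chi_0(\y_j))$ in place of $A$, where $\chi_0=\chi-\e\chi w/\e w$. Along any slow sequence, $n^{-1}\tr(A_{\chi_0}\im\Gamma)=\e\chi_0w\to0$. So \eqref{gram} and Lemma \ref{reg} give the required limit for the trace. It remains to note that the eigenvectors for non-zero eigenvalues are $\bY^\top u_\alpha/\sqrt{n\lambda_\alpha}$, and that $\e w\to E_0\tau$ by \eqref{trace}. Q.e.d.

\begin{lemma}\label{del}
For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for large $n$ and every set $\cW$ of at most $e^{\delta n}$ vectors in the unit ball of $\bR^p$. For $\alpha$ outside a set of mass at most $\varepsilon$,
\[\max_{f\in\cW}|f^\top u_\alpha|\le\varepsilon\qquad\text{and}\qquad\max_{|J|\le\delta n}\frac1n\sum_{j\in J}(\y_j^\top u_\alpha)^2\le\varepsilon.\]
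\end{lemma}

\noindent{\bf Proof.} Here $z=E_0+i\eta$ is fixed and $\Gamma=\Gamma(z)$. If $\eta$ is small enough, then \eqref{kappa} holds for large $n$, since otherwise it would fail along a slow sequence. Let $S^J$ and $G^J$ be $S$ and $G$ with the columns in $J$ deleted.

{\it Exponential concentration after deletions.} We claim that for every $\theta>0$ there is $\theta'>0$ with the following property for large $n$. Let $|J|\le\theta'n$, and let $f_1,f_2$ be real vectors of norm at most one that depend only on $(\y_j)_{j\in J}$. Then, with probability at least $1-e^{-\theta'n}$, there is $J'\supset J$ with
\begin{equation}\label{rob}
|J'|\le\theta n,\qquad\max_{k,l\le2}|f_k^\top(G^{J'}-\Gamma)f_l|\le\kappa/4.
\end{equation}
Condition on $(\y_j)_{j\in J}$, number the other columns by $1,\ldots,N$, and put $\mathbf f=(f_1,f_2)$. For non-random $H\succeq0$, let
\[\mathcal R=\Big(H+\frac1n\sum_{k<j\le N}\y_j\y_j^\top-z\Big)^{-1},\qquad\Psi_k(H)=\e\,\mathbf f^\top\mathcal R\,\mathbf f,\qquad B_k(H)=\re\e\,\mathcal R^*\mathbf f\,\mathbf f^\top\mathcal R.\]
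Then $B_k(H)\succeq0$, $\tr B_k(H)\le2/\eta^2$, and
\[\|\Psi_k(H+yy^\top/n)-\Psi_k(H)\|\le\frac{|z|}{n\eta}\,y^\top B_k(H)y,\qquad\Psi_{k-1}(H)=\e\Psi_k(H+\y\y^\top/n).\]
Start with $H_0=0$. If $\y_k^\top B_k(H_{k-1})\y_k\le T$, set $H_k=H_{k-1}+\y_k\y_k^\top/n$. Otherwise delete the column and set $H_k=H_{k-1}$. By \eqref{mom}, the conditional probability of a deletion is $O_z(T^{-2})$. The increments of $\Psi_k(H_k)$ are $O_z(T/n)$, and their conditional means are $O_z(1/(Tn))$. Moreover, $\Psi_N(H_N)=\mathbf f^\top G^{J'}\mathbf f$, where $J'$ consists of $J$ and the deleted columns, while $\Psi_0(0)=\mathbf f^\top\Gamma\mathbf f+O_z(|J|/n)$. Choose $T$ large and then $\theta'$ small. The claim follows from Azuma's inequality, applied to $\Psi_k(H_k)$ and to the number of deletions.

Given an integer $m$, we choose $1/2=\delta_m>\ldots>\delta_0=\delta$ in turn so that the following holds with probability tending to one. For all $t<m$, all $|J|\le\delta_tn$, all $f_1\in\cW$, and all $f_2$ in the unit ball of ${\rm span}\{\y_j:j\in J\}$, there is $J'\supset J$ satisfying \eqref{rob} with $\delta_{t+1}$ and $\kappa/2$ in place of $\theta$ and $\kappa/4$. Indeed, it suffices to take $f_2$ from a $\kappa\eta/16$-net. The number of triples $(J,f_1,f_2)$ is then at most $(C/(\kappa\eta\delta_t))^{\delta_tn}$, and the union bound applies for small $\delta_t$.

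{\it Control of norms.} We use Theorem 1 of Tikhomirov \cite{T} in the following form. Let $x_1,\ldots,x_N$, $N\ge2p$, be i.i.d. centred vectors in $\bR^p$ with covariance $\Sigma_0$ and $\e(a^\top x_1)^4\le B(a^\top\Sigma_0a)^2$ for all $a$. Then, with probability at least $1-1/p$,
\[\Big\|\frac1N\sum_{j=1}^Nx_jx_j^\top\Big\|\le C(B)\|\Sigma_0\|\Big(1+\frac1N\max_jx_j^\top\Sigma_0^{-1}x_j\Big).\]
Put $\rho_j=1+\|\y_j\|^2/n$ and $x_j=\pm\y_j/\sqrt{\rho_j}$ with random signs. By $(A)$ and the Cauchy--Schwarz inequality, $\Sigma_0\succeq I/C$. Adding further copies if $n<2p$, we get
\[\Big\|\frac1n\sum_{j=1}^n\rho_j^{-1}\y_j\y_j^\top\Big\|\le C_1\]
with probability tending to one. Also, by \eqref{es} and \eqref{kappa} at $z_0$,
\[\e\sum_\alpha\mu_\alpha\frac1n\sum_j\rho_j(\y_j^\top u_\alpha)^2=\e\rho_1|\im b_1(z_0)|\le C.\]
Choose $M$ large and $m\ge C_1M/\eta^2$. Then, outside a set of indices of mass at most $\varepsilon$, both of the above events occur, $|\lambda_\alpha-E_0|\le\eta$, and $n^{-1}\sum_j\rho_j(\y_j^\top u_\alpha)^2\le M$.

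{\it The eigenvalue equation.} Fix such $u=u_\alpha$, a vector $f_1\in\cW$, and a set $J_0$ with $|J_0|\le\delta n$. Define inductively
\[d_t=\frac1n\sum_{j\in J_t}(\y_j^\top u)\y_j,\]
and let $J_{t+1}$ be the set $J'$ that corresponds to $J_t$, $f_1$, and $f_2=d_t/\|d_t\|$ (with $0/0=0$). For some $t<m$, the sum of $n^{-1}\rho_j(\y_j^\top u)^2$ over $J_{t+1}\setminus J_t$ is at most $M/m$. For this $t$, $\|d_{t+1}-d_t\|\le\eta$. Therefore,
\[(S^{J_{t+1}}-z)u=-d_t+e,\qquad\|e\|\le3\eta.\]
Write $G'=G^{J_{t+1}}$. We have $|f_k^\top G'f_l|\le2/\kappa$ and $\|G'f_k\|^2=\eta^{-1}\im(f_k^\top G'f_k)$. Hence
\[|f_k^\top u+f_k^\top G'd_t|\le3\sqrt{2\eta/\kappa},\qquad k=1,2.\]
If $d_t\ne0$, then $\im(f_2^\top G'd_t)\ge\kappa\|d_t\|/2$, while $f_2^\top u$ is real. So $\|d_t\|\le C\sqrt\eta$, where $C$ depends only on $\kappa$. It follows that $|f_1^\top u|\le C\sqrt\eta$ and $n^{-1}\sum_{j\in J_0}(\y_j^\top u)^2\le u^\top d_t\le C\sqrt\eta$. It remains to take $\eta$ small. Q.e.d.

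\begin{lemma}\label{good}
Fix $M>0$. There are $\varepsilon_n\to0$ with the following property. For every $\chi$ as in Theorem \ref{ibp}, there is a set of indices $\cG$, determined by the sample, whose complement has mass at most $\varepsilon_n$ and which satisfies the following. If a unit vector $u$ is a linear combination of at most $1/\varepsilon_n$ eigenvectors with pairwise neighbouring indices in $\cG$, then
\begin{gather}
\big|\e_\y\,\chi(\y)\big(\y^\top u-itv(\y)/\tau\big)e^{it\y^\top u}\big|\le\varepsilon_n,\qquad|t|\le1/\varepsilon_n,\label{stein}\\
\Big|\frac1n\sum_j\chi(\y_j)(\y_j^\top u)^2-\frac{\e\chi w}\tau\Big|\le\varepsilon_n.\label{right}
\end{gather}
Here $\e_\y$ is the average over $\y$ with the sample fixed.
\end{lemma}

\noindent{\bf Proof.} By a diagonal argument, it suffices to treat a fixed $\varepsilon\in(0,1)$, an arbitrary sequence $\chi_n$, and large $n$. Take a small $\varepsilon'$, and let $\delta$ correspond to it in Lemma \ref{del}. Apply Theorem \ref{ibp} with $R=1/\varepsilon$, accuracy $\varepsilon'$, and $|\cW|\le e^{\delta n}/2$. Apply Lemma \ref{del} to the rescaled real and imaginary parts of the vectors in $\cW$. Apply Lemma \ref{que}, with accuracy $\varepsilon'$, to $\chi$ and to the real and imaginary parts of $T_1,\ldots,T_m$. Let $\cG$ be the set of indices where all these conclusions hold. Its complement has mass at most $\varepsilon'+o(1)$.

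Choose $l$ and $f$ for the vector $tu$. Up to errors $C\varepsilon^{-C}\varepsilon'$,
\[\e_\y\chi\,(\y^\top u)e^{it\y^\top u}\approx it\,u^\top T_lu+u^\top f\approx\frac{it}{n\tau}\tr(T_l\im\Gamma)\approx\frac{it}\tau\e_\y\chi\,v\,e^{it\y^\top u}.\]
The last step uses the Frobenius bound in Theorem \ref{ibp} and $\|\Gamma\|\le1/\kappa$. For small $\varepsilon'$ this gives \eqref{stein}, and \eqref{right} follows from Lemma \ref{que}. Q.e.d.

\smallskip
By the last claim of Lemma \ref{res}, the same proofs apply if a fixed number $k$ of columns is deleted, with unchanged $z_0$, $\tau$, and $h$. Enlarging $\varepsilon_n$, we assume that Lemma \ref{good} holds in this form for each $k$ and large $n$, and that $\varepsilon_n\ge1/\log n$.

\smallskip
\noindent{\it The resolvent on the real axis.} Let $E$ be independent of everything else, with the Cauchy density $\eta_n/(\pi|x-z_0|^2)$, and let $\e_E$ be the average over $E$. Thus $\e_Ef(E)=f(z_0)$ for bounded harmonic $f$. Put $t_\alpha=n(\lambda_\alpha-E)$. For $0<R\le n\eta_n$,
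\begin{equation}\label{poi}
\e_E\frac R{t_\alpha^2+R^2}\le2\mu_\alpha,\qquad\e_E\one(|t_\alpha|\le R)\le4R\mu_\alpha,\qquad\e_E\frac{\one(|t_\alpha|>R)}{t_\alpha^2}\le\frac{4\mu_\alpha}R.
\end{equation}
Indeed, the first expectation equals $n^{-1}\im(\lambda_\alpha-z_0-iR/n)^{-1}$, and it controls the other two. So $\sum_\alpha\delta_{t_\alpha}$ and $1/\min_\alpha|t_\alpha|$ are tight.

To random {\it marks} $\xi_1,\ldots,\xi_p\in\bR^L$ we attach the symmetric matrix
\[N[\xi]=\frac1{n\tau}\sum_\alpha\xi_\alpha\xi_\alpha^\top\Big(\frac1{\lambda_\alpha-E}-\re\frac1{\lambda_\alpha-z_0}\Big).\]
Given everything except $E$, the variable $a^\top N[\xi]a$ is centred Cauchy with scale $\tau^{-1}\sum_\alpha\mu_\alpha(a^\top\xi_\alpha)^2$. This is the mean value property for $\exp\{i\theta a^\top N[\xi]a\}$, $\theta>0$ (cf.\ \cite{AW}). Hence $N[\xi]$ is tight whenever $\sum_\alpha\mu_\alpha\|\xi_\alpha\|^2$ is tight.

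Call marks {\it admissible} if $\e\sum_\alpha\mu_\alpha\|\xi_\alpha\|^2\to L\tau$ and there are sets $\cG$, determined by the sample and having complements of vanishing mass, with the following property. For each fixed $k$, the law of $(\xi_{\alpha_1},\ldots,\xi_{\alpha_k})$ given the sample tends to the standard normal law, uniformly over the sample and over distinct pairwise neighbours $\alpha_i\in\cG$. Independent standard normal marks $\gamma_\alpha$, independent of the sample, are admissible. We say that two sequences of laws {\it merge} if their bounded Lipschitz distance tends to zero.

\begin{lemma}\label{marks}
If $\xi$ is admissible, then the laws of $N[\xi]$ and $N[\gamma]$ merge.
\end{lemma}

\noindent{\bf Proof.} Let $c_\alpha$ be a fixed entry of $\xi_\alpha\xi_\alpha^\top-I$ and $f(z)=n^{-1}\sum_\alpha c_\alpha/(\lambda_\alpha-z)$. Let $\nu$ be the scalar $N[1]$, which does not depend on the marks. The corresponding entry of $\tau(N[\xi]-\nu I)$ is
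\begin{equation}\label{split}
f(E)-\re f(z_0)=\sum_\alpha\frac{c_\alpha R^2}{t_\alpha(t_\alpha^2+R^2)}+\re\big(f(E+iR/n)-f(z_0)\big).
\end{equation}
By \eqref{poi}, the terms with $|t_\alpha|>R^2$ have total mean modulus $O(R^{-2})$. The number of the other terms is tight, and so are their coefficients. With probability tending to one, all their indices lie in $\cG$. So, given the sample and $E$, their marks can be replaced by Gaussian ones. It remains to show that the last term in \eqref{split} tends to zero in probability as $n\to\infty$ and then $R\to\infty$.

We have $|f(z_0+iR/n)-f(z_0)|\le R(n\eta_n)^{-1}\sum_\alpha\mu_\alpha|c_\alpha|$, which tends to zero in mean. Kolmogorov's weak-type inequality for conjugate functions (e.g., see Chapter III in \cite{G}) gives
\[\p\big(|\re(f(E+iR/n)-f(z_0+iR/n))|>\varepsilon\big)\le\frac C\varepsilon\,\e\Big|\sum_\alpha c_\alpha\theta_\alpha\Big|,\qquad\theta_\alpha=\frac R{t_\alpha^2+R^2}.\]
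By admissibility, $\e\sum_\alpha\mu_\alpha(\|\xi_\alpha\|^2-T)_+\to\tau\e(\|\gamma_1\|^2-T)_+$ for every $T$. So, with an arbitrarily small error in the last display, we may replace $c_\alpha$ by $\psi(\xi_\alpha)$, where $\psi$ is bounded and continuous with $\e\psi(\gamma_1)=0$. By \eqref{poi}, the indices outside $\cG$ then contribute $o(1)$, and those with $|t_\alpha|>R^2$ contribute $O(1/R)$. Given the sample and $E$, the sum over the other indices has second moment at most
\[C_\psi\sum_\alpha\theta_\alpha^2+o(1)\Big(\sum_\alpha\theta_\alpha\Big)^2.\]
Since $\theta_\alpha\le1/R$ and $\e\sum_\alpha\theta_\alpha\le C$, its mean modulus is $O(R^{-1/2})+o(1)$. Q.e.d.

\medskip
\noindent{\bf Proof of Theorem \ref{main}.} The claims on $F$ were proved after \eqref{trace}. We keep the regular point $E_0$. Let $\cU(N)=(N-i)(N+i)^{-1}$. This is a Lipschitz map from real symmetric matrices to symmetric unitary ones. The main part of the proof shows that, for each $L\ge2$,
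\begin{equation}\label{coe}
\cU(N[\gamma])\text{ converges in law to }{\rm COE}(L).
\end{equation}

{\it Cells.} Since $h$ converges in law to a variable in $\bC_+$, there is a compact $\mathcal K\subset\bC_+$ with $\liminf\p(h\in\mathcal K)>0$. By \eqref{kappa}, $\|y\|^2\le Mp$ on $\{h\in\mathcal K\}$ for some $M$. Take $\varepsilon_n$ from Lemma \ref{good}, and cut $\mathcal K$ into $O(\varepsilon_n^{-1/4})$ pieces of diameter at most $\varepsilon_n^{1/8}$. Call the preimage $H$ of a piece under $h$ a {\it cell} if $q_H=\p(\y\in H)\ge\sqrt{\varepsilon_n}$. The total probability of the cells is bounded away from zero. Take any sequence of cells $H$, choose $h_*$ in the corresponding piece, and put
\[\wt h=\frac{h_*}{1+h_*},\qquad\sigma^2=\frac{\im h_*}\tau,\qquad\wt\sigma^2=\frac{\im\wt h}\tau.\]

Let $\wh\y_1,\wh\y_2,\ldots$ be {\it fresh} vectors. This means that they are i.i.d., independent of the sample, and distributed as $\y$ given $\y\in H$. For any fixed number of fresh vectors, the marks $(\wh\y_l^\top u_\alpha/\sigma)_l$ are admissible. Indeed, $\e\sum_\alpha\mu_\alpha(\wh\y_1^\top u_\alpha)^2=\e v(\wh\y_1)=\tau\sigma^2+o(1)$. By \eqref{stein} with $\chi=\one_H$, the conditional characteristic function $\psi$ of $\wh\y_1^\top u$ satisfies $\psi'(t)+\sigma^2t\psi(t)=o(1)$ locally uniformly in $t$. The Cram\'er--Wold device gives the claim.

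Next, let $j_1,j_2,\ldots$ be drawn independently and uniformly from $\{j:\y_j\in H\}$. This set has $n_H=(1+o(1))nq_H$ elements with probability tending to one. (If it is empty, we put $\y_{j_i}=0$.) Define marks in $\bR^{k+L-1}$ by
\[\xi^{(k)}_\alpha=\big(\y_{j_1}^\top u_\alpha/\wt\sigma,\ldots,\y_{j_k}^\top u_\alpha/\wt\sigma,\ \wh\y_1^\top u_\alpha/\sigma,\ldots,\wh\y_{L-1}^\top u_\alpha/\sigma\big).\]

{\it Deleting $k$ columns.} Fix $k$. Let $S'$ be built as $S$, but from $n-k$ independent copies of $\y$. Let $N'[\cdot]$ be the corresponding version of $N[\cdot]$. We claim that
\begin{equation}\label{piv}
\text{the laws of }\ \cU(N[\xi^{(k)}])\ \text{ and }\ \Omega_k\,\cU(N'[\gamma])\,\Omega_k\ \text{ merge,}
\end{equation}
where $\gamma_\alpha\in\bR^{k+L-1}$, $\Omega_k=\diag(\omega I_k,I_{L-1})$, and $\omega=|1+h_*|/(1+h_*)$.

Add $k$ fresh vectors to the columns of $S'$ and shuffle. The resulting sample has density $\prod_{i=0}^{k-1}(n_H-i)/((n-i)q_H)$ with respect to the original law, and this density tends to one in probability. Given that sample, the fresh vectors form a uniformly chosen $k$-tuple of distinct columns lying in $H$. Therefore, up to $o(1)$ in total variation, we may assume that
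\[S=S'+\frac1n\sum_{i=1}^k\y_{j_i}\y_{j_i}^\top\]
and that all columns of $Z=(\y_{j_1},\ldots,\y_{j_k},\wh\y_1,\ldots,\wh\y_{L-1})$ are fresh for $S'$.

Put $\mathcal M(z)=Z^\top(S'-z)^{-1}Z/n$, $\wt{\mathcal M}(z)=Z^\top(S-z)^{-1}Z/n$, $P=\diag(I_k,0)$, and $\Lambda=(I+h_*P)^{-1}$. The resolvent identity gives $\wt{\mathcal M}(I+P\mathcal M)=\mathcal M$. Equivalently,
\begin{equation}\label{mob}
(\wt{\mathcal M}-h_*\Lambda)(I+P\mathcal M)=\Lambda(\mathcal M-h_*I).
\end{equation}
By \eqref{es}, the diagonal entries of $\mathcal M(z_0)$ are $h_*+o(1)$ in probability. The other entries have second moments at most $C/(n\eta_n^2q_H^2)\to0$. So $\mathcal M(z_0)=h_*I+o(1)$ and $\wt{\mathcal M}(z_0)=h_*\Lambda+o(1)$ in probability. Note that $\im(h_*\Lambda)=|\Lambda|^2\im h_*$. Consider
\[\mathcal N=\frac{\mathcal M(E)-\re h_*\,I}{\im h_*},\qquad\wt{\mathcal N}=\frac{|\Lambda|^{-1}\big(\wt{\mathcal M}(E)-\re(h_*\Lambda)\big)|\Lambda|^{-1}}{\im h_*}.\]
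Then $\wt{\mathcal N}=N[\xi^{(k)}]+o(1)$ in probability, and this matrix is tight. By Lemma \ref{marks} for $S'$, the law of $\mathcal N$ merges with that of $N'[\gamma]$. The matrices $\mathcal M(E)$ and $\wt{\mathcal M}(E)$ are real. Multiplying \eqref{mob} on the right by the inverse of its complex conjugate, we obtain
\[\cU(\wt{\mathcal N})=|\Lambda|^{-1}\Lambda\,\cU(\mathcal N)\,\overline\Lambda^{\,-1}|\Lambda|=\Omega_k\,\cU(\mathcal N)\,\Omega_k.\]
This proves \eqref{piv}.

{\it Averaging the deleted columns.} The law of $N'[\gamma]$ is invariant under orthogonal conjugations, and $\Omega_k$ commutes with orthogonal maps of the first $k$ coordinates. By \eqref{piv} and tightness, $N[\xi^{(k)}]$ is asymptotically invariant under these maps. Let $\bar\y=k^{-1/2}\sum_{i\le k}\pm\y_{j_i}$ with independent symmetric signs, and let $\bar\xi$ be $\xi^{(1)}$ with $\y_{j_1}$ replaced by $\bar\y$. It follows that the laws of $N[\xi^{(1)}]$ and $N[\bar\xi]$ merge. This holds for every sequence of cells, and hence uniformly over cells. So it also holds uniformly for some $k=k_n\to\infty$.

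We now choose the cell. Put
\[\ell_\alpha(H)=\frac1{nq_H}\sum_{j:\,\y_j\in H}(\y_j^\top u_\alpha)^2\one(|\y_j^\top u_\alpha|>k_n^{1/4}).\]
At most $n\lambda_\alpha/\sqrt{k_n}$ indices $j$ satisfy $|\y_j^\top u_\alpha|>k_n^{1/4}$. By Lemma \ref{del} and \eqref{tail},
\[\sum_Hq_H\,\e\sum_\alpha\mu_\alpha\min\{1,\ell_\alpha(H)\}\le\e\sum_\alpha\mu_\alpha\min\Big\{1,\sum_Hq_H\ell_\alpha(H)\Big\}\to0.\]
So there are cells for which $\ell_\alpha(H)=o(1)$ uniformly outside a set of vanishing mass. For these cells, $\bar\xi$ is admissible. Indeed, given the sample, $\bar\y^\top u$ is a normalized sum of $k_n$ i.i.d. symmetric variables, independent of the fresh vectors. Their variance is $\wt\sigma^2+o(1)$ by \eqref{right}, and the bound on $\ell_\alpha(H)$ gives Lindeberg's condition. In addition, by \eqref{es},
\[\e\sum_\alpha\mu_\alpha(\bar\y^\top u_\alpha)^2=\e\im(1-b_{j_1})=\tau\wt\sigma^2+o(1).\]
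Here we used that $1/q_H$ and $1/\eta_n$ are at most $\log n$, and that $\p(n_H<nq_H/2)\le4/(nq_H)$. Lemma \ref{marks} and \eqref{piv} with $k=1$ now show that, for marks in $\bR^L$,
\begin{equation}\label{fix}
\text{the laws of }\ \cU(N[\gamma])\ \text{ and }\ \Omega_1\,\cU(N'[\gamma])\,\Omega_1\ \text{ merge.}
\end{equation}

{\it The group argument.} Pass to a subsequence along which $\omega$ and the laws in \eqref{fix} converge. The limit of $\omega$ is not real, since $h_*\in\mathcal K$. The unitary matrices $V$ for which $U\mapsto VUV^\top$ preserves the limit law form a closed group. By \eqref{fix}, it contains $O(L)$ and $\Omega_1O(L)\Omega_1^{-1}$. So its Lie algebra contains all real antisymmetric matrices and
\[\Omega_1(e_1e_2^\top-e_2e_1^\top)\Omega_1^{-1}=\re\omega\,(e_1e_2^\top-e_2e_1^\top)+i\im\omega\,(e_1e_2^\top+e_2e_1^\top).\]
The orthogonal conjugates of $e_1e_2^\top+e_2e_1^\top$ span all real symmetric traceless matrices. Hence the group contains $SU(L)$.

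The group $U(L)$ acts transitively on symmetric unitary matrices, and each stabilizer contains a matrix with determinant $-1$. So $SU(L)$ acts transitively on each level set of $\det U$. Thus \eqref{coe} follows if $\det U$ is uniform on the circle in the limit. Let $N(z)$ be $N[\gamma]$ with $z$ in place of $E$. Then $\cU(N(z))$ is a holomorphic contraction on $\bC_+$, and $N(z_0)=i\tau^{-1}\sum_\alpha\mu_\alpha\gamma_\alpha\gamma_\alpha^\top\to iI$ in probability. For all $l\ge1$,
\[\e(\det\cU(N[\gamma]))^l=\e(\det\cU(N(z_0)))^l\to0.\]
This proves \eqref{coe}.

{\it The point process.} Write
\[\frac{N[\gamma]}L=\sum_{|t_\alpha|\le R}\frac{\gamma_\alpha\gamma_\alpha^\top}{L\tau t_\alpha}+\frac1L\sum_\alpha d_\alpha(\gamma_\alpha\gamma_\alpha^\top-I)+\frac IL\sum_\alpha d_\alpha,\]
where $\tau d_\alpha=t_\alpha^{-1}\one(|t_\alpha|>R)-n^{-1}\re(\lambda_\alpha-z_0)^{-1}$. By \eqref{poi}, the expected squared Frobenius norm of the second term is at most $2\e\sum_\alpha d_\alpha^2\le C/R+C/(n\eta_n)$. For fixed $R$, the sum $\sum_\alpha d_\alpha=N[1]-\sum_{|t_\alpha|\le R}(\tau t_\alpha)^{-1}$ is tight and does not depend on $L$. The vectors $\gamma_\alpha/\sqrt L$ in the first term are tight in number and become orthonormal as $L\to\infty$.

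Let $n\to\infty$, then $L\to\infty$, and then $R\to\infty$. By Weyl's inequality, the eigenvalues of $N[\gamma]/L$ away from zero approximate the points $1/(\tau t_\alpha)$. By \eqref{coe}, as $n\to\infty$, these eigenvalues converge in law to $-L^{-1}\cot(\theta_k/2)$, where $e^{i\theta_k}$ are the eigenvalues of ${\rm COE}(L)$. By the definition and the symmetry of $\Sine$,
\begin{equation}\label{loc}
\sum_\alpha\delta_{\tau t_\alpha/\pi}\to\Sine\quad\text{in law.}
\end{equation}

The conditional laws of this process given the sample form a tight sequence of random measures. Shifting $E$ by $t/n$ changes its law by $o(1)$ in total variation. So every limit of these random measures is a.s. translation invariant. Its mean is the law of $\Sine$, which is ergodic and hence extreme among such laws. Therefore, the conditional laws converge to the law of $\Sine$ in probability.

Since $E_0$ is a Lebesgue point of $F'$, the monotone function $t\mapsto p(F(E+t/n)-F(E))$ tends to $\tau t/\pi$ locally uniformly in probability. Denote by $\Psi_n(t)$ the integrand in Theorem \ref{main}. We have shown that, for every regular $E_0$,
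\[\int\Psi_n(F(x))\frac{\eta_n\,dx}{\pi((x-E_0)^2+\eta_n^2)}\to\e\Psi(\Sine)\quad\text{in }L_1.\]
The sequence $\eta_n$ does not depend on $E_0$. Integrate over $E_0>0$ against $\rho(E_0)=F'(E_0)\one(t_1<F(E_0)<t_2)$. The Poisson integrals of $\rho$ converge to $\rho$ in $L_1(\bR)$, and the substitution $t=F(x)$ completes the proof. Q.e.d.

\medskip
\noindent{\bf Proof of Corollary \ref{gaps}.} By \eqref{es}, the empirical spectral distribution converges to $F$ in probability. So the measure $p^{-1}\sum_\alpha\delta_{F(\lambda_\alpha)}$ converges vaguely on $(F(0),1)$ to Lebesgue measure. Take a continuous $\psi$ with compact support. For a configuration $(x_i)$ listed in increasing order, put $\Psi=\sum_{0\le x_i<1}\psi(x_{i+1}-x_i)$. This function is a.s. continuous at $\Sine$ and is at most a constant times the number of points in $[0,1)$. For $t$ uniform on $[t_1,t_2]$, that number converges in law by Theorem \ref{main}, and its mean tends to one, the intensity of $\Sine$. Hence it is uniformly integrable, and the theorem extends to $\Psi$. The left-hand side in the theorem is then the empirical mean of $\psi$ over the spacings, up to $o(1)$ in probability. Q.e.d.

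\medskip
\noindent{\bf Proof of Theorem \ref{ts}.} Write $\y=B(X_1,X_2,\ldots)^\top$, where $BB^\top=\Sigma$. By Fatou's lemma, \eqref{Y} gives $(A)$. In case $(1)$ it also gives $\var(\y^\top A\y)\le C\|A\|_F^2$, and Example 2 applies.

Consider case $(2)$. Let $\p(\y\in D)\ge\varepsilon$, and consider the infinite matrix with entries $\e\one(\y\in D)X_kX_l$. By $(2)$, its diagonal entries lie in $[c_\varepsilon,1]$ for some $c_\varepsilon>0$. For any finite matrix $A$ with zero diagonal, $\e\X^\top A\X=0$, and \eqref{Y} gives
\[|\e\one(\y\in D)\X^\top A\X|\le C\|A\|_F.\]
So the off-diagonal part has Frobenius norm at most $C$. Hence $\Sigma[\one_D]$ is the sum of a matrix lying between $c_\varepsilon\Sigma$ and $\Sigma$ and a matrix of bounded Frobenius norm. If also $\p(\y\notin D)\ge\varepsilon$, then
\[\tr(\Sigma[\one_D]\Sigma[\one_{D^c}])\ge c_\varepsilon^2\tr(\Sigma^2)-C\sqrt p.\]
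This proves $(B)$. Q.e.d.

\medskip
\noindent{\bf Proof of Theorem \ref{lrv}.} Let $\y\in\bR^p$ consist of the normalized batch sums of one series. Then $(p/n)\wh V=n^{-1}\bY^\top\bY$ has the same non-zero eigenvalues as $S$. Since $\sum_jj|\cov(X_t,X_{t+j})|\le\Phi_1$, the absolute row sums of $\Sigma-\sigma^2I$ are $O(1/m)$. Moreover, $\y=B\X$ with $BB^\top=I$. So \eqref{Y} gives $(A)$ for large $n$, as well as $\var(\y^\top A\y)\le C\|A\|_F^2$. Assumption $(B)$ follows from Example 2. The same variance bound identifies $F$, by Theorem 1.1 in Bai and Zhou \cite{BZ}. Q.e.d.

\end{document}
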